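\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\Y}{\mathbf{Y}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\OP}{\mathcal{O}_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\wh}[1]{\widehat{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}

\title{An elementary proof of the blessing of dimension\\ in Bayesian covariance inference}
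\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Factor models reduce a large covariance matrix to a few loadings and one residual variance per variable.
The FABLE method of Chattopadhyay, Zhang and Dunson fits such models by conjugate regression on the leading singular vectors of the data.
Its guarantees are a contraction theorem, a Bernstein--von Mises theorem, and a central limit theorem that determines the coverage of credible intervals.
In this article, we give a short proof of all three under the original assumptions.
We split the data along the principal components of the population covariance, rather than into latent signal and noise.
The two parts are then orthogonal as well as independent, and the spectral analysis reduces to one matrix identity and one moment calculation.
Neither a leave-one-out construction nor random matrix theory is needed.
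The same proof gives faster contraction rates, and shows that the growth condition $\sqrt n/p\to0$ serves only to remove an explicit deterministic bias and cannot be weakened.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Uncertainty quantification (UQ) for a covariance matrix is difficult when the number of variables $p$ is large relative to the sample size $n$.
A common remedy is the Gaussian factor model, in which the covariance is $\Lambda\Lambda^\top+\Sigma$ with $\Lambda$ of small rank $k$ and $\Sigma$ diagonal.
Bayesian inference for this model usually requires Markov chain sampling.
\citet{czd}, henceforth CZD, avoid this with their Factor Analysis with BLEssing of dimensionality (FABLE) method, which substitutes singular vectors of the data for the latent factors.
They prove that the resulting approximate posterior contracts around the truth, that each of its entries is asymptotically Gaussian, and that the center of this Gaussian obeys a central limit theorem (CLT).
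Results of the same kind have since been obtained for multi-study data \citep{mad}, multi-view data \citep{md25}, and overfitted factorizations \citep{md26}.

The main obstacle in this theory is that the estimated factors depend on the noise.
The data matrix is a latent signal $X_0$ plus a noise matrix $E$, and CZD compare the estimated factor space with the column space of $X_0$.
Because the Gram matrix of the data contains the cross terms $X_0E^\top+EX_0^\top$, their bound on the distance between these spaces is of order $n^{-1/2}+p^{-1/2}$, which is not negligible in a CLT.
They therefore split the remainder into five terms and control these with a leave-one-out construction.
This takes three applications of the Davis--Kahan theorem \citep{yws}, a low-rank perturbation bound \citep{lhz}, a norm bound for random matrices \citep{bvh}, and Gaussian concentration.

The purpose of this article is to show that the obstacle disappears under a different comparison.
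We write the data matrix as $F+Z$, where $F$ projects each observation onto the $k$ leading eigenvectors of the \emph{true covariance}.
Like $X_0$ and $E$, the matrices $F$ and $Z$ are independent.
Unlike them, they satisfy $FZ^\top=0$, so there are no cross terms.
A few lines then show that the estimated factor space is within $\oP(n^{-1/2})$ of the column space of $F$, and one may simply be substituted for the other.
What remains is Gaussian regression on a design that is independent of the errors.
We prove all three theorems of CZD in this way, without using any of their auxiliary results.

The ingredients have clear precedents.
Expanding the $n\times n$ Gram matrix in population principal components is a standard device for spiked covariance models \citep{jm,ya}.
The closest use known to us is that of \citet{wf}, who derive limit laws for individual, well separated eigenvalues and eigenvectors.
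Our bound on the distance between subspaces is the residual argument behind the $\sin\Theta$ theorem of \citet{dk}, which we carry out directly.
That population principal components approximate the factor model for large $p$ goes back to \citet{guttman} and \citet{cr}; see also \citet{flm} and \citet{gersing}.
The convenience of factor estimates formed with deterministic weights is emphasized by \citet{fl}.
Our contribution is the observation that these ideas, combined, make the entrywise perturbation analysis of FABLE unnecessary.

Two other lines of work lead to related limit theorems.
\citet{bn} simplify the theory of \citet{bai} for principal component estimators.
Their argument allows dependent errors, but it retains the cross terms and tracks data-dependent rotation matrices, whose limits are obtained under a distinct eigenvalue condition.
\citet{ycf} obtain entrywise Gaussian approximations for low-rank covariance estimates, even with missing data, from a row-wise perturbation theory for singular vectors.
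Both treat more general data than we do.
For the Gaussian model of CZD, we need no rotation matrices, no gaps among the leading eigenvalues, and no row-wise control of sample singular vectors.

Section \ref{sec:method} recalls FABLE and writes its posterior in a convenient form.
Section \ref{sec:theory} introduces the decomposition and states the results.
Section \ref{sec:discussion} comments on the scope of the argument.
Complete proofs follow in the Supplementary Material.

\section{Methodology}
\label{sec:method}

\subsection{Overview}

Let $\Y\in\mathbb R^{n\times p}$ have rows $y_1^\top,\ldots,y_n^\top$ and columns $y^{(1)},\ldots,y^{(p)}$.
Collect its $k$ largest singular values in the diagonal matrix $D$ and the corresponding left singular vectors in $U\in\mathbb R^{n\times k}$, and put $\wh H=UU^\top$.
FABLE regresses each $y^{(j)}$ on $\sqrt n\,U$ under a normal-inverse gamma prior with hyperparameters $\tau^2,\gamma_0,\delta_0^2$.
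With $c_n=n/(n+\tau^{-2})$ and $\gamma_n=\gamma_0+n$, the updated parameters are
\begin{equation}
\label{eq:hyper}
\mu_j=\frac{c_n}{\sqrt n}\,U^\top y^{(j)},\qquad
\gamma_n\delta_j^2=\gamma_0\delta_0^2+y^{(j)\top}(\I_n-c_n\wh H)\,y^{(j)},\qquad 1\le j\le p.
\end{equation}
Under the FABLE-posterior $\wt\Pi$, independently over $j$,
\[
\wt\sigma_j^2\sim\mathrm{IG}(\gamma_n/2,\ \gamma_n\delta_j^2/2),\qquad
\wt\lambda_j\mid\wt\sigma_j^2\sim N_k\big(\mu_j,\ \rho^2c_n\wt\sigma_j^2\,\I_k/n\big),
\]
where $\rho$ is an inflation factor used to calibrate coverage.
A draw of the covariance is $\wt\Psi=\wt L+\wt\Sigma$, where $\wt L=\wt\Lambda\wt\Lambda^\top$, $\wt\Lambda=[\wt\lambda_1,\ldots,\wt\lambda_p]^\top$ and $\wt\Sigma=\diag(\wt\sigma_1^2,\ldots,\wt\sigma_p^2)$.
The point estimate of entry $(u,v)$ is
\[
T_{uv}=\mu_u^\top\mu_v+\delta_u^2\,\one(u=v).
\]

\subsection{Representing the Posterior}

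We place the data and a posterior draw on one probability space.
Take $g_j\sim N_k(0,\I_k)$ and $\xi_j\sim\chi^2_{\gamma_n}/\gamma_n$, independent of each other, across $j$, and of $\Y$, and set
\begin{equation}
\label{eq:rep}
\wt\sigma_j^2=\delta_j^2/\xi_j,\qquad
\wt\lambda_j=\mu_j+\rho\sqrt{c_n/n}\;\wt\sigma_jg_j .
\end{equation}
We write $\PP$ and $\E$ for the joint law and its expectation.
Then $\wt\Pi(A)=\PP(A\mid\Y)$ and $\E\,\wt\Pi(A)=\PP(A)$, so a contraction rate is an ordinary $\OP$ bound.

\section{Theoretical Support}
\label{sec:theory}

\subsection{Setup and Assumptions}
\label{subsec:setup}

The latent factors play no role in our argument, so we only specify the marginal law of the data:
\[
y_1,\ldots,y_n\overset{\mathrm{iid}}{\sim}N_p(0,\Psi_0),\qquad
\Psi_0=L_0+\Sigma_0,\qquad L_0=\Lambda_0\Lambda_0^\top .
\]
Here $\Lambda_0=[\lambda_{01},\ldots,\lambda_{0p}]^\top\in\mathbb R^{p\times k}$ and $\Sigma_0=\diag(\sigma_{01}^2,\ldots,\sigma_{0p}^2)$.
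These matrices and $p$ may depend on $n$, and all limits are as $n\to\infty$.
We use $s_j(A)$ for the $j$th largest singular value of $A$, and $\|A\|$, $\|A\|_\Fr$ and $\|A\|_\infty$ for its operator norm, Frobenius norm and largest absolute entry.
The assumptions are those of CZD, and both assumptions and theorems carry the same numbers as there.

\begin{assumption}
\label{as:dim}
The dimension satisfies $p\to\infty$ and $\log p=o(n)$.
\end{assumption}
\begin{assumption}
\label{as:load}
All $k$ singular values of $\Lambda_0$ are of exact order $\sqrt p$, its entries are uniformly bounded, and $\min_j\|\lambda_{0j}\|_2$ is bounded away from zero.
\end{assumption}
\begin{assumption}
\label{as:var}
The $\sigma_{0j}^2$ are uniformly bounded away from zero and infinity.
\end{assumption}
\begin{assumption}
\label{as:hyper}
The positive numbers $k,\tau^2,\gamma_0,\delta_0^2,\rho$ do not depend on $n$.
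\end{assumption}
\begin{assumption}
\label{as:uq}
The dimension satisfies $\sqrt n=o(p)$.
\end{assumption}

Let $V_*\in\mathbb R^{p\times k}$ contain orthonormal eigenvectors for the $k$ largest eigenvalues of $\Psi_0$, and define
\[
Q=V_*V_*^\top,\qquad Q_\perp=\I_p-Q,\qquad F=\Y Q,\qquad Z=\Y Q_\perp .
\]
Since $Q$ commutes with $\Psi_0$, the Gaussian vectors $f_i=Qy_i$ and $z_i=Q_\perp y_i$ are uncorrelated.
Hence $Z$ is independent of $F$, and its rows are iid $N_p(0,\Gamma)$ with $\Gamma=Q_\perp\Psi_0Q_\perp=Q_\perp\Psi_0$.
We write $z^{(j)}$ for the $j$th column of $Z$.

Let $H$ be the orthogonal projection onto the column space of $F$.
It is independent of $Z$, and has rank $k$ almost surely once $n\ge k$.
From $FZ^\top=0$ and $HF=F$ we get the two identities on which the proofs rest:
\begin{equation}
\label{eq:key}
\Y\Y^\top=FF^\top+ZZ^\top,\qquad (\I_n-H)\Y=(\I_n-H)Z .
\end{equation}
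Weyl's inequalities and Assumptions \ref{as:load}--\ref{as:hyper} give, for some constant $c>0$,
\begin{equation}
\label{eq:weyl}
s_k(\Psi_0)\ge s_k(\Lambda_0)^2\ge cp,\qquad
\|\Gamma\|=s_{k+1}(\Psi_0)\le\|\Sigma_0\|=\cO(1),\qquad
\|\Psi_0\|_\infty=\cO(1).
\end{equation}
The next result says that $\Gamma$ can stand in for $\Sigma_0$, and $H$ for $\wh H$.

\begin{proposition}
\label{prop:main}
Let $r_n=n^{-1}+(np)^{-1/2}$. Under Assumptions \ref{as:dim}--\ref{as:hyper}:
\begin{enumerate}
\item[(a)] $\|\Gamma-\Sigma_0\|_\infty=\cO(1/p)$.
\item[(b)] $\|\wh H-H\|_\Fr=\OP(r_n)$.
\item[(c)] With remainders whose maximum over $1\le u,v\le p$ is $\OP(r_n)$,
\[
\mu_u^\top\mu_v=\frac1n\,y^{(u)\top}Hy^{(v)}+\OP(r_n),\qquad
\delta_u^2=\frac1n\,y^{(u)\top}(\I_n-H)y^{(u)}+\OP(r_n).
\]
\end{enumerate}
\end{proposition}

The proof is in Section \ref{app:prop}.
The blessing of dimension is the fact that $r_n=o(n^{-1/2})$ as soon as $p\to\infty$, however slowly.
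Adding the two expansions in (c) gives
\begin{equation}
\label{eq:diag}
T_{uu}=\|y^{(u)}\|_2^2/n+\OP(r_n).
\end{equation}

\subsection{Posterior Contraction Rates}

\begin{theorem}
\label{thm:con}
Under Assumptions \ref{as:dim}--\ref{as:hyper}, for every sequence $K_n\to\infty$:
\begin{enumerate}
\item[(a)] $\displaystyle\E\,\wt\Pi\left\{\frac{\|\wt L-L_0\|}{\|L_0\|}>K_n\Big(\frac1{\sqrt n}+\frac1p\Big)\right\}\to0$.
\item[(b)] $\displaystyle\E\,\wt\Pi\left\{\|\wt\Sigma-\Sigma_0\|>K_n\Big(\sqrt{\frac{\log p}{n}}+\frac1p\Big)\right\}\to0$.
\item[(c)] $\displaystyle\E\,\wt\Pi\left\{\frac{\|\wt\Psi-\Psi_0\|}{\|\Psi_0\|}>K_n\Big(\frac1{\sqrt n}+\frac1p\Big)\right\}\to0$.
\end{enumerate}
\end{theorem}

The thresholds in CZD are constant multiples of $(\log n/n)^{1/2}+p^{-1/2}$ in (a) and (c), and of $(\log p/n)^{1/3}+p^{-1/2}$ in (b).
Their statement follows, with all constants equal to one, on taking
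\[
K_n=\min\big\{(\log n)^{1/2},\ p^{1/2},\ (n/\log p)^{1/6}\big\}.
\]
Theorem \ref{thm:con} is proved in Section \ref{app:con}.

\subsection{Uncertainty Quantification}
\label{subsec:uq}

Coverage depends on two distributions: that of $\wt\Psi_{uv}$ around $T_{uv}$ given the data, and that of $T_{uv}$ around $\Psi_{0,uv}$ over repeated samples.
We begin with the former.

\begin{theorem}
\label{thm:bvm}
Let $u,v$ be fixed indices, and define
\[
l_{0,uv}^2(\rho)=
\begin{cases}
\rho^2\big(\sigma_{0v}^2\|\lambda_{0u}\|_2^2+\sigma_{0u}^2\|\lambda_{0v}\|_2^2\big),&u\ne v,\\
2\sigma_{0u}^4+4\rho^2\sigma_{0u}^2\|\lambda_{0u}\|_2^2,&u=v.
\end{cases}
\]
Under Assumptions \ref{as:dim}--\ref{as:hyper}, with $\Phi$ the standard normal distribution function,
\[
\sup_{x\in\mathbb R}\left|\wt\Pi\left\{\frac{\sqrt n(\wt\Psi_{uv}-T_{uv})}{l_{0,uv}(\rho)}\le x\right\}-\Phi(x)\right|\overset{\PP}{\to}0 .
\]
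\end{theorem}

The proof is in Section \ref{app:bvm}.
For the sampling distribution, our argument yields a limit law even when Assumption \ref{as:uq} fails.

\begin{theorem}
\label{thm:clt}
Let $u,v$ be fixed indices, and define $\beta_{uv}=-\Gamma_{uv}\one(u\ne v)$ and
\[
\mathcal S_{0,uv}^2=
\begin{cases}
\sigma_{0v}^2\|\lambda_{0u}\|_2^2+\sigma_{0u}^2\|\lambda_{0v}\|_2^2+\|\lambda_{0u}\|_2^2\|\lambda_{0v}\|_2^2+(\lambda_{0u}^\top\lambda_{0v})^2,&u\ne v,\\
2\big(\|\lambda_{0u}\|_2^2+\sigma_{0u}^2\big)^2,&u=v.
\end{cases}
\]
Under Assumptions \ref{as:dim}--\ref{as:hyper}, we have $\beta_{uv}=\cO(1/p)$ and
\begin{equation}
\label{eq:clt}
\sqrt n\,(T_{uv}-\Psi_{0,uv}-\beta_{uv})/\mathcal S_{0,uv}\Longrightarrow N(0,1).
\end{equation}
In particular, if Assumption \ref{as:uq} also holds, then $\sqrt n\,(T_{uv}-\Psi_{0,uv})/\mathcal S_{0,uv}\Longrightarrow N(0,1)$.
\end{theorem}

The last assertion is the CLT of CZD, and the proof is in Section \ref{app:clt}.
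With $t_\alpha=\Phi^{-1}(1-\alpha/2)$, Theorem \ref{thm:bvm} shows that the interval $\mathcal C_{uv}(\rho)$ with endpoints $T_{uv}\pm t_\alpha l_{0,uv}(\rho)/\sqrt n$ has asymptotic credibility $1-\alpha$.
Under Assumptions \ref{as:dim}--\ref{as:uq}, Theorem \ref{thm:clt} then gives their coverage formula
\[
\PP\{\Psi_{0,uv}\in\mathcal C_{uv}(\rho)\}=2\Phi\big\{t_\alpha\,l_{0,uv}(\rho)/\mathcal S_{0,uv}\big\}-1+o(1).
\]

CZD ask whether Assumption \ref{as:uq} can be relaxed.
For intervals centered at $T_{uv}$, and without further conditions on $\Psi_0$, it cannot.
Take $k=1$ and $\lambda_{0j}=\sigma_{0j}=1$ for all $j$.
Every entry of $Q$ is then $1/p$ and $\Gamma=\I_p-Q$, so $\beta_{uv}=1/p$ and $\mathcal S_{0,uv}=2$ for $u\ne v$.
By \eqref{eq:clt}, the CLT centered at $\Psi_{0,uv}$ holds if and only if $\sqrt n/p\to0$.
If $\sqrt n/p\to\infty$, the coverage of $\mathcal C_{uv}(\rho)$ tends to zero for every fixed $\rho$.

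\section{Discussion}
\label{sec:discussion}

We have derived the guarantees for FABLE by comparing sample principal components with population principal components.
This separates two errors that are mixed together in a comparison with the latent factors.
The first is random, has order $n^{-1}+(np)^{-1/2}$, and is always negligible for entrywise inference.
The second is the deterministic difference between principal components and factor analysis, is $\cO(1/p)$, and is the only reason for Assumption \ref{as:uq}.

The argument relies on Gaussianity to turn the uncorrelated parts $F$ and $Z$ into independent ones, so other data distributions would require more work.
Like the theorems of CZD, ours treat $k$, $\tau^2$ and $\rho$ as fixed rather than estimated.

Two extensions seem worth pursuing.
One is to estimate $\beta_{uv}$ and recenter the intervals, which may restore coverage when $p$ is of order $\sqrt n$ or smaller.
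The other is simultaneous coverage, recently studied for loadings, factors and common components by \citet{zbc}.
Proposition \ref{prop:main}(c) is already uniform over the entries and could serve as a starting point.

\newpage
\appendix

\section*{Supplementary Material}

Sections \ref{app:con}, \ref{app:bvm} and \ref{app:clt} prove Theorems \ref{thm:con}, \ref{thm:bvm} and \ref{thm:clt}.
Section \ref{app:prop}, which does not depend on them, proves Proposition \ref{prop:main} and a standard bound for $\chi^2$ variables.
Besides Markov's inequality, the law of large numbers and Slutsky's lemma, we use three textbook facts.
\begin{enumerate}
\item \emph{Weyl's inequalities.} If $B$ has rank at most $k$, then $s_{k+1}(A)\le\|A-B\|$. If $A$ and $B$ are positive semidefinite, then $s_k(A+B)\ge s_k(A)$.
\item \emph{Gaussian fourth moments.} For centered jointly Gaussian $a,b$, we have $\var(ab)=\var(a)\var(b)+\cov(a,b)^2$. For $z\sim N_p(0,\Gamma)$, we have $\E\|z\|_2^4=(\tr\Gamma)^2+2\tr(\Gamma^2)$.
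\item \emph{Lyapunov's CLT.} Consider $n$ iid variables whose law may depend on $n$, with bounded fourth moment and variance bounded away from zero. The distribution function of their standardized sum converges uniformly to $\Phi$.
\end{enumerate}

\section{Proof of Theorem \ref{thm:con}}
\label{app:con}

\subsection{Proof Strategy}

By the representation \eqref{eq:rep}, it is enough to bound each error in $\PP$-probability.
Part (a) compares FABLE with the sample covariance and does not need Proposition \ref{prop:main}.
For part (b), replacing $\wh H$ by $H$ turns each $\wt\sigma_j^2$ into a scaled ratio of $\chi^2$ variables.

\subsection{Proof of part (a)}

\begin{proof}
Let $S=\Y^\top\Y/n$ and $S_k=\Y^\top\wh H\Y/n$, the truncation of $S$ to its $k$ largest eigenvalues.
Since $L_0$ has rank $k$, we have $\|S-S_k\|=s_{k+1}(S)\le\|S-L_0\|$.
Each entry of $S-\Psi_0$ has mean zero and variance at most $2\|\Psi_0\|_\infty^2/n$, so
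\[
\|S_k-L_0\|\le2\|S-L_0\|\le2\|S-\Psi_0\|_\Fr+2\|\Sigma_0\|=\OP(p/\sqrt n+1).
\]
The matrix $G=[\mu_1,\ldots,\mu_p]^\top$ satisfies $GG^\top=c_n^2S_k$.
As $c_n=1+\cO(1/n)$ and $\|L_0\|\asymp p$, it follows that $\|GG^\top-L_0\|=\OP(p/\sqrt n+1)$ and $\|G\|=\OP(\sqrt p)$.

Next, $\E\,\xi_j^{-1}=\gamma_n/(\gamma_n-2)$ and \eqref{eq:hyper} give $\E\,\wt\sigma_j^2\le(\gamma_0\delta_0^2+n\|\Psi_0\|_\infty)/(\gamma_n-2)=\cO(1)$.
By \eqref{eq:rep}, the matrix $W=\wt\Lambda-G$ therefore has $\E\|W\|_\Fr^2=\cO(p/n)$.
Hence
\[
\|\wt L-L_0\|\le\|GG^\top-L_0\|+2\|G\|\|W\|+\|W\|^2=\OP(p/\sqrt n+1),
\]
and we divide by $\|L_0\|\asymp p$.
\end{proof}

\subsection{Proof of part (b)}

\begin{proof}
Put $\epsilon_n=(\log p/n)^{1/2}+1/p$, so that $\epsilon_n\to0$ and $r_n=o(\epsilon_n)$.
The vector $z^{(j)}\sim N_n(0,\Gamma_{jj}\I_n)$ is independent of $H$, so \eqref{eq:key} gives
\[
y^{(j)\top}(\I_n-H)y^{(j)}=\|(\I_n-H)z^{(j)}\|_2^2\sim\Gamma_{jj}\,\chi^2_{n-k}.
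\]
Parts (a) and (c) of Proposition \ref{prop:main} and Lemma \ref{lem:chi} now yield
\begin{equation}
\label{eq:delta}
\max_j|\delta_j^2-\sigma_{0j}^2|=\OP(\epsilon_n).
\end{equation}
The same lemma gives $\max_j|\xi_j-1|=\OP(\epsilon_n)$.
Since the $\sigma_{0j}^2$ are bounded, we conclude that $\|\wt\Sigma-\Sigma_0\|=\max_j|\delta_j^2/\xi_j-\sigma_{0j}^2|=\OP(\epsilon_n)$.
\end{proof}

\subsection{Proof of part (c)}

\begin{proof}
Adding the two bounds gives $\|\wt\Psi-\Psi_0\|=\OP(p/\sqrt n+1)$, while $\|\Psi_0\|\ge cp$ by \eqref{eq:weyl}.
\end{proof}

\section{Proof of Theorem \ref{thm:bvm}}
\label{app:bvm}

\subsection{Proof Strategy}

As in CZD, we linearize a posterior draw and replace the coefficients by their true values.
Only consistency is needed, and one formula covers diagonal and off-diagonal entries.

\subsection{Proof for all $u,v$}

\begin{proof}
For $j\in\{u,v\}$, Theorem \ref{thm:con}(b) gives $\wt\sigma_j=\sigma_{0j}+\oP(1)$.
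By \eqref{eq:diag} and \eqref{eq:delta},
\[
\|\mu_j\|_2^2=T_{jj}-\delta_j^2=\Psi_{0,jj}-\sigma_{0j}^2+\oP(1)=\|\lambda_{0j}\|_2^2+\oP(1).
\]
Write $\mu_j=\|\mu_j\|_2\,\nu_j$, where $\nu_j$ is a unit vector depending only on $\Y$.
Expanding \eqref{eq:rep}, and using $\wt\sigma_u^2-\delta_u^2=\wt\sigma_u^2(1-\xi_u)$, we obtain
\begin{align*}
\sqrt n(\wt\Psi_{uv}-T_{uv})
={}&\rho\sqrt{c_n}\,\big(\wt\sigma_v\mu_u^\top g_v+\wt\sigma_u\mu_v^\top g_u\big)
+\one(u=v)\,\wt\sigma_u^2\sqrt n(1-\xi_u)\\
&+\rho^2c_n\,\wt\sigma_u\wt\sigma_v\,g_u^\top g_v/\sqrt n .
\end{align*}
Here $g_u$, $g_v$ and $\sqrt n(1-\xi_u)$ are $\OP(1)$, and $l_{0,uv}(\rho)$ is bounded away from zero.
Thus $X_n=\sqrt n(\wt\Psi_{uv}-T_{uv})/l_{0,uv}(\rho)$ equals $N_n+\oP(1)$, where
\[
l_{0,uv}(\rho)\,N_n=\rho\sigma_{0v}\|\lambda_{0u}\|_2\,\nu_u^\top g_v+\rho\sigma_{0u}\|\lambda_{0v}\|_2\,\nu_v^\top g_u+\one(u=v)\,\sigma_{0u}^2\sqrt n(1-\xi_u).
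\]

Condition on $\Y$.
If $u\ne v$, then $N_n$ is exactly $N(0,1)$.
If $u=v$, then $N_n=a_n\nu_u^\top g_u+b_n\sqrt{n/2}\,(1-\xi_u)$ for positive constants with $a_n^2+b_n^2=1$, and $\nu_u^\top g_u$ is $N(0,1)$ and independent of $\xi_u$.
The Kolmogorov distance $d_n$ between the law of $\sqrt{n/2}\,(1-\xi_u)$ and $N(0,1)$ is nonrandom, and tends to zero by the CLT for $\chi^2$ variables.
Convolution does not increase this distance, so in both cases $\sup_x|\wt\Pi(N_n\le x)-\Phi(x)|\le d_n$.
As $\Phi$ is $1$-Lipschitz, for every $\epsilon>0$,
\[
\sup_x|\wt\Pi(X_n\le x)-\Phi(x)|\le d_n+\epsilon+\wt\Pi(|X_n-N_n|>\epsilon).
\]
The last term has expectation $\PP(|X_n-N_n|>\epsilon)\to0$, and $\epsilon$ is arbitrary.
\end{proof}

\section{Proof of Theorem \ref{thm:clt}}
\label{app:clt}

\subsection{Proof Strategy}

Up to $\OP(r_n)=\oP(n^{-1/2})$, each $T_{uv}$ is an average of iid variables.
Off the diagonal it is the sample covariance of $\Y$ minus that of $Z$, and on the diagonal it is a sample variance.
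Proposition \ref{prop:main}(a) gives $\beta_{uv}=\cO(1/p)$, so only \eqref{eq:clt} needs proof.
Note that $\mathcal S_{0,uv}$ is bounded away from zero by Assumptions \ref{as:load} and \ref{as:var}.

\subsection{Proof for $u\ne v$}

\begin{proof}
Let $w_i=y_{iu}y_{iv}-z_{iu}z_{iv}$. By the second identity in \eqref{eq:key},
\[
y^{(u)\top}Hy^{(v)}=y^{(u)\top}y^{(v)}-z^{(u)\top}(\I_n-H)z^{(v)}=\sum_{i=1}^nw_i+(Hz^{(u)})^\top(Hz^{(v)}).
\]
Independence of $H$ and $Z$ gives $\E\|Hz^{(j)}\|_2^2=k\Gamma_{jj}=\cO(1)$, so the last term is $\OP(1)$.
By Proposition \ref{prop:main}(c),
\[
T_{uv}=\frac1n\sum_{i=1}^nw_i+\OP(r_n).
\]
The $w_i$ are iid with mean $\Psi_{0,uv}-\Gamma_{uv}=\Psi_{0,uv}+\beta_{uv}$, and have bounded fourth moment by \eqref{eq:weyl}.
Since $w_i=f_{iu}f_{iv}+f_{iu}z_{iv}+z_{iu}f_{iv}$, the conditional mean $\E(w_i\mid z_i)$ is constant, so $w_i$ is uncorrelated with $z_{iu}z_{iv}$.
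Using Proposition \ref{prop:main}(a), we get
\begin{align*}
\var(w_i)&=\var(y_{iu}y_{iv})-\var(z_{iu}z_{iv})
=\Psi_{0,uu}\Psi_{0,vv}+\Psi_{0,uv}^2-\Gamma_{uu}\Gamma_{vv}-\Gamma_{uv}^2\\
&=\Psi_{0,uu}\Psi_{0,vv}+\Psi_{0,uv}^2-\sigma_{0u}^2\sigma_{0v}^2+\cO(1/p)
=\mathcal S_{0,uv}^2+\cO(1/p).
\end{align*}
Lyapunov's CLT and Slutsky's lemma give \eqref{eq:clt}.
\end{proof}

\subsection{Proof for $u=v$}

\begin{proof}
The $y_{iu}^2$ are iid with mean $\Psi_{0,uu}$, variance $2\Psi_{0,uu}^2=\mathcal S_{0,uu}^2$ and bounded fourth moment.
Apply the CLT to \eqref{eq:diag}.
\end{proof}

\section{Proofs of Proposition \ref{prop:main} and a Related Lemma}
\label{app:prop}

\subsection{Proof of Proposition \ref{prop:main}}

\begin{proof}
(a) From $\Gamma=Q_\perp(L_0+\Sigma_0)Q_\perp$ we have
\[
\Gamma-\Sigma_0=Q_\perp L_0Q_\perp+(Q\Sigma_0Q-Q\Sigma_0-\Sigma_0Q).
\]
The first term has operator norm $\|Q_\perp\Lambda_0\|^2=\cO(1/p)$, because \eqref{eq:weyl} gives
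\[
s_k(\Lambda_0)\,\|Q_\perp\Lambda_0\|\le\|Q_\perp\Lambda_0\Lambda_0^\top\|=\|\Gamma-Q_\perp\Sigma_0\|\le2\|\Sigma_0\| .
\]
Entry $(u,v)$ of the second term is $q_u^\top\Sigma_0q_v-(\sigma_{0u}^2+\sigma_{0v}^2)\,q_u^\top q_v$, where $q_j$ is the $j$th column of $Q$.
Since $\Psi_0-s_k(\Psi_0)Q$ is positive semidefinite, $\|q_j\|_2^2=Q_{jj}\le\|\Psi_0\|_\infty/s_k(\Psi_0)$.
By \eqref{eq:weyl}, these entries are therefore uniformly $\cO(1/p)$ as well.

\medskip
(b) Let $\theta=\|\wh H-H\|_\Fr$.
Both projections have rank $k$, so
\[
\theta^2=2k-2\tr(H\wh H)=2\|(\I_n-H)U\|_\Fr^2 .
\]
Multiplying the eigenvector equation $UD^2=(FF^\top+ZZ^\top)U$ by $\I_n-H$ removes $F$:
\[
(\I_n-H)UD^2=(\I_n-H)ZZ^\top U .
\]
Taking Frobenius norms, and using $\|ZZ^\top U\|_\Fr=\|ZZ^\top\wh H\|_\Fr$, we get
\begin{equation}
\label{eq:sin}
s_k(\Y)^2\,\theta/\sqrt2\le\|ZZ^\top\wh H\|_\Fr\le\|ZZ^\top H\|_\Fr+\|ZZ^\top\|_\Fr\,\theta .
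\end{equation}

For the left side, note that $\Y V_*=B\diag\{s_1(\Psi_0),\ldots,s_k(\Psi_0)\}^{1/2}$, where $B\in\mathbb R^{n\times k}$ has iid $N(0,1)$ entries.
By the law of large numbers, $B^\top B/n\to\I_k$ in probability.
Hence $s_k(\Y)^2\ge s_k(\Y V_*)^2\ge cnp/2$ with probability tending to one.

For the right side, entry $(i,i')$ of $(ZZ^\top)^2$ is $\sum_{l=1}^n(z_i^\top z_l)(z_l^\top z_{i'})$.
If $i\ne i'$, this is odd in $z_i$ and has mean zero.
If $i=i'$, its mean is $\E\|z_1\|_2^4+(n-1)\tr(\Gamma^2)$.
Since $\|\Gamma\|=\cO(1)$,
\[
\E\{(ZZ^\top)^2\}=m_n\I_n,\qquad m_n=(\tr\Gamma)^2+(n+1)\tr(\Gamma^2)=\cO(p^2+np)=\cO(n^2p^2r_n^2).
\]
As $H$ is independent of $Z$, it follows that $\E\|ZZ^\top H\|_\Fr^2=km_n$, and also $\E\|ZZ^\top\|_\Fr^2=nm_n$.
Thus $\|ZZ^\top H\|_\Fr=\OP(np\,r_n)$ and $\|ZZ^\top\|_\Fr=\OP(np\sqrt n\,r_n)=\oP(np)$.
Dividing \eqref{eq:sin} by $np$ and moving its last term to the left gives $\theta=\OP(r_n)$.

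\medskip
(c) Since $\|y^{(j)}\|_2^2\sim\Psi_{0,jj}\chi^2_n$, Lemma \ref{lem:chi} shows that $R=\max_j\|y^{(j)}\|_2^2/n$ is $\OP(1)$.
For any $n\times n$ matrix $A$ and all $u,v$, we have $|y^{(u)\top}Ay^{(v)}|/n\le R\|A\|$.
By \eqref{eq:hyper}, the two remainders are therefore at most
\[
R\,\|c_n^2\wh H-H\|\qquad\text{and}\qquad
\frac{\gamma_0\delta_0^2}{\gamma_n}+R\,\Big\|\frac n{\gamma_n}(\I_n-c_n\wh H)-(\I_n-H)\Big\| .
\]
Both are $\OP(r_n)$ by part (b), because $c_n$ and $n/\gamma_n$ are $1+\cO(1/n)$.
\end{proof}

\subsection{A Bound for $\chi^2$ Variables}

\begin{lemma}
\label{lem:chi}
Let $\zeta_1,\ldots,\zeta_p$, not necessarily independent, each have the law $\chi^2_m/m$, where $m$ is real and $m/n\to1$.
Under Assumption \ref{as:dim}, $\max_j|\zeta_j-1|=\OP\{(\log p/n)^{1/2}\}$.
\end{lemma}

\begin{proof}
For $|s|\le1/4$, we have $\E\,e^{sm(\zeta_j-1)}=\{e^{-s}(1-2s)^{-1/2}\}^m\le e^{2ms^2}$.
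Markov's inequality with $s=\pm t/4$ gives $\PP(|\zeta_j-1|>t)\le2e^{-mt^2/8}$ for $0<t\le1$.
Take $t=4(\log p/m)^{1/2}$, which tends to zero.
A union bound gives $\PP(\max_j|\zeta_j-1|>t)\le2/p\to0$.
\end{proof}

\end{document}
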